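\documentclass[final]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EDF}{\mathrm{EDF}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Time-Sensitive Revenue Management for Deferrable Unit Jobs:\\
The Optimal Ratio for Three Energy Prices,\\ and $2\ln 2$ for Arbitrary Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online scheduling for net profit in a green data center. Jobs have unit length, a common node requirement and arbitrary deadlines. They may wait in a queue without being promised a slot, and energy costs are known up to the deadlines of the released jobs. For three energy prices (on-peak, off-peak and green), Wang, Zhang and Li stated a randomized competitive ratio of at most $1.25$. We show that no online algorithm meets this bound for all prices, and we determine the optimal randomized ratio in closed form for every choice of the three prices and every number of nodes. Its largest value is $1.2591\ldots$. With other parameters, our algorithm is $2\ln 2<1.387$-competitive for arbitrary time-varying convex energy costs. In both settings, the best valid guarantee previously known to us is $e/(e-1)\approx1.582$.
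\end{abstract}

\section{Introduction}

A \emph{green data center} draws free renewable energy when it is available, and otherwise buys energy from the grid at a price that depends on the hour. Its operator can save money by holding a job until energy is cheap. If further jobs arrive meanwhile, they compete for the cheap slots, and the capacity left idle cannot be recovered. The question of this paper is: \emph{How much net profit must a scheduler lose because it does not know the future jobs?}

Wang, Zhang and Li~\cite{WZL} studied this question for jobs of equal size. Let $x=v_{on}$, $y=v_{off}$ and $1=v_g$, with $0<x<y<1$, be the normalized profits of a job run on on-peak, off-peak and green energy. Their main theorem states that an algorithm called Random-Fit has competitive ratio
\begin{equation}\label{eq:old}
1+\max\Big\{y(1-y),\ \frac xy\Big(1-\frac xy\Big)\Big\}\le1.25 .
\end{equation}
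Their argument passes to unit jobs and examines two neighboring time slots. Longer instances turn out to be harder. Random-Fit is no better than $2$-competitive, and at the prices used in the experiments of~\cite{WZL}, no online algorithm is $1.25$-competitive.

We give the exact replacement for~\eqref{eq:old}. For unit jobs that may wait in a queue, with energy costs known up to their deadlines, the optimal randomized competitive ratio is
\begin{equation}\label{eq:cstar}
c^*(x,y)=1+\max\Big\{y(1-y),\ \frac xy\Big(1-\frac xy\Big),\ x(1-x),\
\frac{x(2-y-x/y)}{1+y-x},\ \frac{(1-y)(y-x^2)}{1-xy}\Big\}
\end{equation}
(Theorems~\ref{thm:lower} and~\ref{thm:three}). This is always below $1.2592$. It is attained by a new algorithm, \emph{Price-Fit}. We also remove the restriction to three prices: for arbitrary convex energy costs, Price-Fit is $2\ln2$-competitive (Theorem~\ref{thm:general}). Both upper bounds extend to longer jobs of equal length when their windows and the energy costs are aligned to that length (Corollary~\ref{cor:frames}).

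\subsection{Problem formulation}

\paragraph*{Machine resources and jobs}
Time is slotted and there are $M$ nodes. Every job needs $q\le M$ nodes for one slot, so $m=\lfloor M/q\rfloor$ jobs fit in a slot. A job $j$ is revealed at its release time $r_j$. It pays revenue $1$ if it is run in a slot of its \emph{window} $[r_j,d_j]$. In each slot the scheduler chooses which pending jobs to run. Unlike Random-Fit, it does not have to accept a job or fix its slot on arrival. Our upper bounds use this freedom. Our lower bound holds with or without it.

\paragraph*{Time-sensitive costs}
Running $i$ jobs in slot $t$ costs $C_t(i)$, where $C_t$ is convex and nondecreasing and $C_t(0)=0$. When a job is released, the functions $C_t$ are known up to its deadline; that is, deadlines lie within the forecast horizon. The $i$-th job run in slot $t$ adds the \emph{value} $1-C_t(i)+C_t(i-1)$ to the profit. In the \emph{three-price model} all values belong to $\{x,y,1\}$. This is the setting of~\eqref{eq:old}, in which each job uses one type of energy. General convex costs also cover real-time tariffs and jobs that use a mixture of green and brown energy.

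\paragraph*{Objective}
We maximize revenue minus energy cost, and write $\OPT$ for the offline optimum.

\paragraph*{Positions}
Split each slot into $m$ \emph{positions} carrying the values above. Delete the positions whose value is not positive and those lying in no window; this can be done online. Number the others $1,2,\dots$ in order of time, and let $w_s\in(0,1]$ be the value of position $s$. Each window becomes an interval of positions. Values do not increase within a slot, so a matching of jobs to positions yields a net profit at least its total value, and the maximum value of a matching is $\OPT$. We therefore work with one position at a time, and measure release times and deadlines in positions. Table~\ref{tab:notation} collects the notation. We write $u^+=\max\{u,0\}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}\hline
notation & meaning\\ \hline\hline
$w_s$ & value of position $s$\\ \hline
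$R_\theta$ & largest number of jobs that can be matched to positions of value at least $\theta$\\ \hline
$t$, $H$ & current position, and largest deadline released so far\\ \hline
$f_s$ & pending mass with deadline $s$ in the fractional queue of Price-Fit\\ \hline
$n^\theta_s$ & number of pending jobs with deadline $s$ in the reference schedule $\EDF_\theta$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Related work}

The model of~\cite{WZL} builds on the GreenSlot system of Goiri \emph{et al.}~\cite{Goiri}. The bound~\eqref{eq:old} is restated, with the same two-slot argument, by Wang, Zhang, Yang and Li~\cite{WZYL}.

In terms of positions, our problem is a case of online vertex-weighted bipartite matching. The algorithm of Aggarwal \emph{et al.}~\cite{AGKM} therefore gives the ratio $e/(e-1)$, while assigning each job on arrival. For algorithms that must do so, this constant is a barrier even when all values are equal: see Ebenlendr and Sgall~\cite{ES} for unit jobs on many machines, and Feng \emph{et al.}~\cite{FTWW} for convex bipartite graphs. Rajaraman \emph{et al.}~\cite{RVR} study a more general problem in which assignments can be revised until a slot passes, and obtain the ratio $2$. They also split slots by marginal energy cost.

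In packet scheduling the weights belong to the jobs rather than to the slots. There Chin \emph{et al.}~\cite{Chin} obtained the ratio $5/4$ for windows of two slots and $e/(e-1)$ for arbitrary windows. For non-preemptive jobs of equal length greater than one with arbitrary windows, Goldman \emph{et al.}~\cite{GPS} proved a randomized lower bound of $4/3$ on one machine without energy costs. So~\eqref{eq:cstar} cannot extend to that setting.

We use several known ideas. The decomposition of a weighted matching into threshold levels is standard, and so is bounding an online policy by martingale prices. Choosing each action against a potential that is justified by a minimax exchange follows the relaxation method of Rakhlin \emph{et al.}~\cite{RSS}. Rounding with one random shift is Madow's systematic sampling~\cite{Madow}. (When slots must be reserved on arrival, lossless rounding is impossible in general~\cite{He}.) The new ingredients are the potential itself, its concavity, and its exact agreement with a family of hard instances.

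\section{Algorithms}

We first show the limits of Random-Fit and of all online algorithms. We then present Price-Fit and analyze it. The adversary is oblivious throughout.

\begin{definition}[Competitive ratio]
A randomized online algorithm is $c$-competitive if there is a constant $\gamma$ such that its net profit $\mathrm{ALG}$ satisfies $\OPT\le c\,\E[\mathrm{ALG}]+\gamma$ on every instance.
\end{definition}

Our upper bounds hold with $\gamma=0$. For $\theta\in(0,1]$, let $\EDF_\theta$ be the online schedule that idles at positions of value below $\theta$, and at every other position runs a pending job of earliest deadline if there is one. We use two classical facts. First, $\EDF_\theta$ runs exactly $R_\theta$ jobs~\cite{Glover}. Second, the sets of positions that can be matched form a matroid. The greedy algorithm thus finds one matching that uses $R_\theta$ positions of value at least $\theta$ for every $\theta$, and so
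\begin{equation}\label{eq:layers}
\OPT=\int_0^1R_\theta\,d\theta .
\end{equation}

\subsection{Competitive analysis of Random-Fit, and a general lower bound}\label{sec:lower}

When green energy suffices, Random-Fit gives an arriving job the earliest free slot. Let $m=1$ and let all slots be green. Release $n$ jobs with window $[1,2n-1]$, and then $n-1$ jobs with window $[2,n]$. Random-Fit completes $n$ jobs, while all $2n-1$ can be completed. Its ratio is therefore at least $2$.

\begin{theorem}\label{thm:lower}
In the three-price model with unit jobs, for every $m\ge1$ and all $0<x<y<1$, no randomized online algorithm has a competitive ratio below $c^*(x,y)$. This holds even if all energy costs are known in advance and all jobs have the same deadline.
\end{theorem}

We first describe the instances, which are used again for the upper bound. Put
\[
\eta=\frac{1-y}{1-x},\qquad \pi_1=\frac{y-x}{1-x},\qquad \pi_2=\frac{\eta(y-x)}y,\qquad
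\pi_3=\frac{\eta x(1-y)}y,\qquad \pi_4=\eta x .
\]
These numbers satisfy
\begin{equation}\label{eq:pi}
\pi_2+\pi_3+\pi_4=\eta=1-\pi_1,\qquad \pi_2+\pi_3=1-y,\qquad \pi_1+\pi_4=y,\qquad \pi_3+\pi_4=\eta x/y .
\end{equation}
Given $\alpha=(\alpha_1,\dots,\alpha_4)$, take four consecutive blocks of $\alpha_1,\alpha_2,\alpha_3,\alpha_4$ positions, with values $y,x,y,1$ respectively. Blocks may be empty. Every job is due at the last position. One of the following four scenarios is drawn at random. The last column is used only in the analysis.
\begin{center}
\begin{tabular}{|c|cccc|c|}\hline
 & \multicolumn{4}{c|}{jobs released at the start of} & \\
probability & block 1 & block 2 & block 3 & block 4 & $(X_1,X_2,X_3,X_4)$\\ \hline\hline
$\pi_1$ & $\alpha_1$ & $0$ & $0$ & $0$ & $(y,1,1,1)$\\
$\pi_2$ & $\alpha_1$ & $\alpha_2$ & $\alpha_3+\alpha_4$ & $0$ & $(y,x,0,0)$\\
$\pi_3$ & $\alpha_1$ & $\alpha_2$ & $0$ & $\alpha_4$ & $(y,x,y,0)$\\
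$\pi_4$ & $\alpha_1$ & $\alpha_2$ & $0$ & $0$ & $(y,x,y,1)$\\ \hline
\end{tabular}
\end{center}
In each scenario all jobs can be run. Each of $R_x,R_y,R_1$ equals the smaller of the number of jobs and the number of positions of the required value. By~\eqref{eq:pi}, their expectations are
\begin{align*}
\bar R_x&=\alpha_1+\eta\alpha_2+\pi_2\alpha_3+(1-y)\alpha_4,\\
\bar R_y&=\alpha_1+\pi_2\alpha_3+(1-y)\alpha_4+\pi_3\min\{\alpha_2,\alpha_3\}+\pi_4\min\{\alpha_2,\alpha_3+\alpha_4\},\\
\bar R_1&=(1-y)\alpha_4+\pi_1\min\{\alpha_1,\alpha_4\}+\pi_4\min\{\alpha_1+\alpha_2,\alpha_4\}.
\end{align*}
We use these formulas for all real $\alpha\ge0$, and define
\begin{align*}
N(\alpha)&=x\bar R_x+(y-x)\bar R_y+(1-y)\bar R_1,\\
D(\alpha)&=y\alpha_1+\eta x\alpha_2+\eta(y-x)\alpha_3+(1-y)\alpha_4 .
\end{align*}
The next lemma is a calculation, given in Appendix~\ref{app:ratio}.

\begin{lemma}\label{lem:ratio}
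The maximum of $N(\alpha)/D(\alpha)$ over nonzero $\alpha\ge0$ is $c^*(x,y)$, and it is attained in $\{0,1\}^4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the $\alpha_i$ be multiples of $m$, so that each block consists of whole slots with one type of energy. By~\eqref{eq:layers}, $\E[\OPT]=N(\alpha)$. We claim that every deterministic online algorithm has expected profit at most $D(\alpha)$.

By~\eqref{eq:pi}, $X_1,\dots,X_4$ is a martingale. The arrivals up to block $i$ are determined by $X_1,\dots,X_i$, and hence so are the decisions in that block. A job run in block $i$ at a position of value $w$ earns at most $X_i+(w-X_i)^+$. Charge the first term to the job and the second to the position.

The block in which a job is run, taken to be $4$ if it is never run, is a stopping time. So a job released in block $i$ has conditional expected charge at most $X_i$. Jobs are released in block $i\ge3$ only when $X_i=0$. The expected charge to all jobs is thus at most $y\alpha_1+\eta x\alpha_2$. Positions in blocks 1 and 2 are charged nothing. A position in block 3 has expected charge at most $\pi_2y=\eta(y-x)$, and one in block 4 at most $\pi_2+\pi_3=1-y$. This proves the claim.

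By averaging, the claim holds for randomized algorithms too. A $c$-competitive algorithm therefore satisfies $N(\alpha)\le cD(\alpha)+\gamma$. Both $N$ and $D$ are homogeneous, so large multiples of the maximizer in Lemma~\ref{lem:ratio} give $c\ge c^*(x,y)$.
\end{proof}

\subsection{A randomized algorithm Price-Fit}

Price-Fit keeps a fractional queue and simulates the schedules $\EDF_\theta$. It compares its queue with theirs under the least favorable \emph{prices} $\lambda_s$, where $\lambda_s$ stands for the worth of a pending job with deadline $s$. At each position it serves the mass that maximizes its scaled immediate profit plus the result of this comparison. One random number then turns the fractional schedule into a real one.

\paragraph*{Parameters}
A \emph{type} is a triple $\tau=(\theta,h,\sigma)$ with $0\le h<\theta\le1$ and $\sigma\in\{0,1\}$. For $\lambda\in[0,1]$ and $w\in[\theta,1]$, define
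\begin{gather*}
a_\tau(\lambda)=
\begin{cases}
\sigma\lambda, & \lambda\le h,\\[2pt]
1-(1-\sigma h)\dfrac{(\theta-\lambda)^+}{\theta-h}, & \lambda\ge h,
\end{cases}\\
b_\tau(w)=\frac{1-\sigma h}{w-h},\qquad
\kappa_\tau(w,\lambda)=(1-\sigma w)\min\Big\{1,\frac{\lambda-h}{w-h}\Big\}.
\end{gather*}
For $w<\theta$, put $b_\tau(w)=\kappa_\tau(w,\lambda)=0$. In the analysis, $a_\tau$ is the charge for an arriving job and $b_\tau$ is the rate of charge for a passing position. As motivation, when $\sigma=0$ and $h<\lambda<\theta$, the number $a_\tau(\lambda)$ is the probability that a Brownian price started at $\lambda$ reaches $\theta$ before $h$.

\begin{definition}[Certificate]
Let $W\subseteq(0,1]$ be the set of possible values. A \emph{$c$-certificate} for $W$ is a finite Borel measure $\mu$ on types such that
\begin{align}
\mu\{\tau:\theta\le w\}&\ge w && \text{for all } w\in W, \tag{C1}\\
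A(\lambda):=\int a_\tau(\lambda)\,d\mu&\le c\lambda && \text{for all } \lambda\in[0,1], \tag{C2}\\
B(w):=\int b_\tau(w)\,d\mu&\le c && \text{for all } w\in W. \tag{C3}
\end{align}
\end{definition}

\paragraph*{Potential}
Fix a $c$-certificate $\mu$. Let $t$ be the next position to be decided and $H\ge t-1$ the largest deadline released so far, with $H=0$ initially. The values $w_t,\dots,w_H$ are known. Let
\[
\Lambda=\{(\lambda_t,\dots,\lambda_H):0\le\lambda_t\le\dots\le\lambda_H\le1\}.
\]
For a type $\tau=(\theta,h,\sigma)$ and a \emph{cut} $k\in\{t,\dots,H+1\}$, put
\[
G_{\tau,k}(\lambda)=\sum_{s=t}^{k-1}\big(\kappa_\tau(w_s,\lambda_s)+\sigma n^\theta_s\lambda_s\big)
+\sum_{s=k}^{H}n^\theta_s\,a_\tau(\lambda_s).
\]
For a fractional queue $f=(f_t,\dots,f_H)$, define
\[
F_\tau(\lambda)=\min_kG_{\tau,k}(\lambda),\qquad
F(\lambda)=\int F_\tau(\lambda)\,d\mu,\qquad
\Psi(f)=\min_{\lambda\in\Lambda}\Big\{c\sum_{s=t}^Hf_s\lambda_s-F(\lambda)\Big\}.
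\]
Since $|\kappa_\tau(w,\lambda)|\le b_\tau(w)$, condition (C3) and dominated convergence show that $F$ is finite and continuous. If $H=t-1$, then $\Lambda$ consists of the empty vector and $\Psi=0$.

We write $\Lambda',G',F',\Psi'$ for the same objects just after position $t$, before any further arrival. They do not depend on our decision at $t$. For $0\le z\le\sum_sf_s$, let $f^z$ be obtained from $f$ by removing mass $z$ in order of earliest deadline and then dropping coordinate $t$.

\begin{algorithm}[ht]
\caption{Price-Fit (PF), with a $c$-certificate $\mu$}
\begin{algorithmic}[1]
\STATE Draw $U$ uniformly from $[0,1)$, and start with empty queues.
\FOR{each position $t$}
\STATE For each arriving job, with deadline $d$, update $H$ and add $1$ to $f_d$ and to every $n^\theta_d$.
\STATE Let $Q=\sum_sf_s$. Advance each $\EDF_\theta$ through position $t$; this determines $\Psi'$.
\STATE Choose $z_t\in[0,\min\{1,Q\}]$ maximizing $c\,w_tz+\Psi'(f^z)$, breaking ties independently of $U$.
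\IF{$\lfloor Q+U\rfloor-\lfloor Q-z_t+U\rfloor=1$}
\STATE run a pending job of earliest deadline at position $t$.
\ENDIF
\STATE Replace $f$ by $f^{z_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
For unit jobs with a common node requirement in the three-price model, Price-Fit with a suitable certificate on at most seven types is $c^*(x,y)$-competitive. By Theorem~\ref{thm:lower}, this is optimal for all $0<x<y<1$ and every number of nodes.
\end{theorem}

\begin{theorem}\label{thm:general}
For unit jobs with a common node requirement and arbitrary time-varying convex energy costs, Price-Fit with a suitable certificate is $2\ln2$-competitive.
\end{theorem}

Appendix~\ref{app:time} discusses the running time in the three-price model.

\subsection{Competitive analysis of Price-Fit}

Both theorems rest on the following statement.

\begin{theorem}\label{thm:master}
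If $\mu$ is a $c$-certificate for $W$, then $\OPT\le c\,\E[\mathrm{PF}]$ on every instance with values in $W$.
\end{theorem}

The proof uses four lemmas and three properties of a type $\tau=(\theta,h,\sigma)$.
\begin{itemize}
\item[(P1)] The function $a_\tau$ is continuous and nondecreasing, it is concave on $[h,1]$, and $a_\tau(\lambda)\ge\sigma\lambda$.
\item[(P2)] The function $\kappa_\tau(w,\cdot)$ is continuous, nondecreasing and concave, and it is nonpositive on $[0,h]$.
\item[(P3)] Let $w\ge\theta$. The quantity $1-b_\tau(w)(w-\lambda)^+$ is at most $\kappa_\tau(w,\lambda)+\sigma\lambda$ for all $\lambda$, and at most $a_\tau(\lambda)$ for $\lambda\ge h$.
\end{itemize}
The inequality in (P1) holds on $[h,1]$ by concavity, since it holds at both ends. Property (P2) is immediate. In the first part of (P3), both sides are affine for $\lambda\le w$ and agree at $h$ and at $w$. For $\lambda>w$ it reads $1\le1+\sigma(\lambda-w)$. The second part holds because $(w-\lambda)^+/(w-h)$ is nondecreasing in $w$ when $\lambda\ge h$.

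\begin{lemma}[Rounding]\label{lem:round}
Price-Fit is feasible, and it runs a job at position $t$ with probability $z_t$.
\end{lemma}

\begin{proof}
The fractional queue does not depend on $U$. Let $Q_d=\sum_{s\ge d}f_s$. We show by induction that, for every $d\ge t$, the real queue holds exactly $\lfloor Q_d+U\rfloor$ jobs with deadline at least $d$. An arrival adds the same integer to $Q_d$ and to this count. Serving mass $z_t$ replaces $Q_d$ by $\min\{Q_d,Q-z_t\}$. The difference tested in line~6 is $0$ or $1$, and if it is $1$ the real queue is nonempty. In either case $\lfloor Q-z_t+U\rfloor$ jobs remain, namely those with the latest deadlines. The count for $d$ becomes
\[
\min\{\lfloor Q_d+U\rfloor,\lfloor Q-z_t+U\rfloor\}=\lfloor\min\{Q_d,Q-z_t\}+U\rfloor .
\]
Expiry at $t$ does not affect any $d>t$, which completes the induction. The probability is $z_t$ because $\E\lfloor v+U\rfloor=v$ for every real $v$.
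\end{proof}

The function $a_\tau$ is in general not concave on $[0,1]$. The next lemma shows that the minimum over cuts removes its convex corner. This is what permits the minimax exchange in Lemma~\ref{lem:serve}.

\begin{lemma}[Concavity]\label{lem:concave}
Let $\lambda\in\Lambda$, and let $k$ be the largest cut minimizing $G_{\tau,k}(\lambda)$. Then $\lambda_s>h$ for all $s$ with $k\le s\le H$. Moreover, $F$ is concave and coordinatewise nondecreasing on $\Lambda$.
\end{lemma}

\begin{proof}
If $k\le H$ and $\lambda_k\le h$, then $a_\tau(\lambda_k)=\sigma\lambda_k$, and (P2) gives
$G_{\tau,k+1}(\lambda)-G_{\tau,k}(\lambda)=\kappa_\tau(w_k,\lambda_k)\le0$.
This contradicts the choice of $k$. The first claim follows because $\lambda$ is nondecreasing.

By (P1) and (P2), $G_{\tau,k}$ is therefore concave in a neighborhood of $\lambda$ in $\Lambda$. So at every point, the continuous function $F_\tau$ is touched from above by a function that is concave near that point.

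Suppose that $F_\tau$ is not concave. Restrict it to a suitable segment and subtract an affine function, to obtain a continuous $\phi$ on $[0,1]$ with $\phi(0)=\phi(1)=0$ and a negative minimum. Let $u$ be the smallest minimizer. Then $\phi(u-\varepsilon)+\phi(u+\varepsilon)>2\phi(u)$ for all small $\varepsilon>0$. Every function touching $\phi$ from above at $u$ satisfies the same inequality, so none is concave near $u$. This is a contradiction.

Each $G_{\tau,k}$ is nondecreasing, hence so is $F_\tau$. Integration preserves both properties.
\end{proof}

\begin{lemma}[Arrivals]\label{lem:arrive}
The arrival of a job does not decrease the potential $\Psi(f)$.
\end{lemma}

\begin{proof}
Let $d$ be the deadline. If $d>H$, first raise the horizon to $d$, with $f_s=n^\theta_s=0$ in the new coordinates. Every old cut keeps its value and new cuts become available. So the new $F$ at $\lambda$ is at most the old $F$ at the restriction of $\lambda$, and $\Psi$ does not decrease.

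Now add the job and fix $\lambda$. Each $G_{\tau,k}(\lambda)$ grows by $\sigma\lambda_d$ or by $a_\tau(\lambda_d)$, hence by at most $a_\tau(\lambda_d)$. By (C2), $F(\lambda)$ grows by at most $c\lambda_d$. The term $c\sum_sf_s\lambda_s$ grows by exactly $c\lambda_d$.
\end{proof}

\begin{lemma}[Service]\label{lem:serve}
Consider the state after the arrivals at position $t$. Let $\rho_\theta=1$ if $\EDF_\theta$ runs a job at $t$, and $\rho_\theta=0$ otherwise. Then
\[
c\,w_tz_t+\Psi'(f^{z_t})\ \ge\ \Psi(f)+\int\rho_\theta\,d\mu .
\]
\end{lemma}

\begin{proof}
Write $w=w_t$. For $\lambda\in\Lambda$ let $\lambda'=(\lambda_{t+1},\dots,\lambda_H)$. We first show that every type satisfies
\begin{equation}\label{eq:step}
F_\tau(\lambda)\ge F'_\tau(\lambda')+\rho_\theta-b_\tau(w)(w-\lambda_t)^+ .
\end{equation}
Let $k$ be the largest minimizing cut. The queue of $\EDF_\theta$ loses the job it runs, if any, and the jobs that expire. The former has price at least $\lambda_t$, and the latter contribute nonnegative terms to $G_{\tau,k}$. Note that $\rho_\theta=1$ implies $w\ge\theta$.
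\begin{enumerate}
\item Suppose $k=t$. Then $\lambda_t>h$ by Lemma~\ref{lem:concave}, and
$G_{\tau,t}(\lambda)\ge G'_{\tau,t+1}(\lambda')+\rho_\theta a_\tau(\lambda_t)$.
This gives~\eqref{eq:step} directly if $\rho_\theta=0$, and by the second part of (P3) if $\rho_\theta=1$.
\item Suppose $k>t$. Then
$G_{\tau,k}(\lambda)\ge G'_{\tau,k}(\lambda')+\kappa_\tau(w,\lambda_t)+\rho_\theta\sigma\lambda_t$.
If $w<\theta$, then $\kappa_\tau$, $b_\tau$ and $\rho_\theta$ vanish and~\eqref{eq:step} follows. If $w\ge\theta$, the first part of (P3) gives
\[
\kappa_\tau(w,\lambda_t)+\rho_\theta\sigma\lambda_t+b_\tau(w)(w-\lambda_t)^+\ \ge\ 1-(1-\rho_\theta)\sigma\lambda_t\ \ge\ \rho_\theta .
\]
\end{enumerate}
Integrating~\eqref{eq:step} and using (C3), we get
\begin{equation}\label{eq:stepint}
c(w-\lambda_t)^+-F'(\lambda')\ \ge\ \int\rho_\theta\,d\mu-F(\lambda)\qquad\text{for all }\lambda\in\Lambda .
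\end{equation}

Let $P=\{(u_t,\dots,u_H):0\le u_s\le f_s,\ \sum_su_s\le1\}$ be the set of fractional services. For $u\in P$ and $\nu\in\Lambda'$, with the convention $\nu_t=0$, put
\[
L(u,\nu)=c\sum_{s=t}^H\big(wu_s+(f_s-u_s)\nu_s\big)-F'(\nu).
\]
Fix $\nu$. Linear programming duality gives
\[
\max_{u\in P}\sum_s(w-\nu_s)u_s=\min_{\beta\ge0}\Big\{\beta+\sum_sf_s(w-\beta-\nu_s)^+\Big\},
\]
and the minimum is attained at some $\beta\in[0,w]$. Define $\lambda_s=\max\{\nu_s,w-\beta\}$ for $t\le s\le H$. Then $\lambda\in\Lambda$, $\beta=(w-\lambda_t)^+$ and $\lambda'\ge\nu$. The monotonicity of $F'$ and~\eqref{eq:stepint} yield
\[
\max_{u\in P}L(u,\nu)=c\beta+c\sum_sf_s\lambda_s-F'(\nu)
\ \ge\ c\sum_sf_s\lambda_s-F(\lambda)+\int\rho_\theta\,d\mu
\ \ge\ \Psi(f)+\int\rho_\theta\,d\mu .
\]
The function $L$ is continuous and affine in $u$, and it is convex in $\nu$ by Lemma~\ref{lem:concave}. Both domains are compact and convex. By the minimax theorem, a single $u\in P$ satisfies $L(u,\nu)\ge\Psi(f)+\int\rho_\theta\,d\mu$ for all $\nu\in\Lambda'$.

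Let $z=\sum_su_s$. Each $\nu$ is nondecreasing, so taking the mass $z$ from the earliest deadlines instead does not decrease $L(u,\nu)$. After this change, $\min_\nu L(u,\nu)=cwz+\Psi'(f^z)$. The choice $z_t$ does at least as well as $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
The potential is $0$ before the first arrival and after the last position. Summing Lemmas~\ref{lem:arrive} and~\ref{lem:serve}, and using Lemma~\ref{lem:round}, we obtain
\[
c\,\E[\mathrm{PF}]\ \ge\ c\sum_tw_tz_t\ \ge\ \int R_\theta\,d\mu .
\]
Let $S$ be the set of positions used by an optimal matching. Then $R_\theta\ge|\{s\in S:w_s\ge\theta\}|$, and (C1) gives
\[
\int R_\theta\,d\mu\ \ge\ \sum_{s\in S}\mu\{\tau:\theta\le w_s\}\ \ge\ \sum_{s\in S}w_s=\OPT .\qedhere
\]
\end{proof}

It remains to find the certificates.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\mathcal M$ be the set of measures on the seven types of Table~\ref{tab:types} that give total mass $x$, $y-x$ and $1-y$ to the types with $\theta=x$, $\theta=y$ and $\theta=1$ respectively. Every $\mu\in\mathcal M$ satisfies (C1) for $W=\{x,y,1\}$, and has $B(x)=1$, $A(0)=0$ and $A(1)=1$. The function $A$ is affine on each of $[0,x]$, $[x,y]$ and $[y,1]$. With $c=c^*(x,y)$, it thus suffices to find $\mu\in\mathcal M$ such that
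\begin{equation}\label{eq:four}
A(y)\le cy,\qquad A(x)\le cx,\qquad B(y)\le c,\qquad B(1)\le c .
\end{equation}
We use the block sizes of Section~\ref{sec:lower} as multipliers for these inequalities. For $\alpha\ge0$, put
\[
K_\tau(\alpha)=\alpha_1a_\tau(y)+\eta\alpha_2a_\tau(x)+\eta(y-x)\alpha_3b_\tau(y)+(1-y)\alpha_4b_\tau(1).
\]
Table~\ref{tab:types} lists these linear forms. Its last two columns follow from~\eqref{eq:pi} and the formulas for $\bar R_x,\bar R_y,\bar R_1$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|l|c|l|}\hline
$\tau$ & $a_\tau(y),\,a_\tau(x),\,b_\tau(y),\,b_\tau(1)$ & $K_\tau(\alpha)$ & equals & when\\ \hline\hline
$(x,0,0)$ & $1,\ 1,\ \frac1y,\ 1$ & $\alpha_1+\eta\alpha_2+\pi_2\alpha_3+(1-y)\alpha_4$ & $\bar R_x$ & always\\ \hline
$(y,0,0)$ & $1,\ \frac xy,\ \frac1y,\ 1$ & $\alpha_1+\frac{\eta x}y\alpha_2+\pi_2\alpha_3+(1-y)\alpha_4$ & $\bar R_y$ & $\alpha_2\le\alpha_3$\\
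$(y,x,1)$ & $1,\ x,\ \frac{1-x}{y-x},\ 1$ & $\alpha_1+\eta x\alpha_2+(1-y)(\alpha_3+\alpha_4)$ & $\bar R_y$ & $\alpha_3\le\alpha_2\le\alpha_3+\alpha_4$\\
$(y,x,0)$ & $1,\ 0,\ \frac1{y-x},\ \frac1{1-x}$ & $\alpha_1+\eta(\alpha_3+\alpha_4)$ & $\bar R_y$ & $\alpha_3+\alpha_4\le\alpha_2$\\ \hline
$(1,0,0)$ & $y,\ x,\ 0,\ 1$ & $y\alpha_1+\eta x\alpha_2+(1-y)\alpha_4$ & $\bar R_1$ & $\alpha_1+\alpha_2\le\alpha_4$\\
$(1,x,0)$ & $\pi_1,\ 0,\ 0,\ \frac1{1-x}$ & $\pi_1\alpha_1+\eta\alpha_4$ & $\bar R_1$ & $\alpha_1\le\alpha_4\le\alpha_1+\alpha_2$\\
$(1,y,0)$ & $0,\ 0,\ 0,\ \frac1{1-y}$ & $\alpha_4$ & $\bar R_1$ & $\alpha_4\le\alpha_1$\\ \hline
\end{tabular}
\caption{The seven types for three prices.}\label{tab:types}
\end{table}

In each of the three groups of rows, the conditions cover all $\alpha\ge0$. Given $\alpha$, put the whole mass of each group on a row whose condition holds. By Lemma~\ref{lem:ratio}, the resulting $\mu\in\mathcal M$ satisfies
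\[
\int K_\tau(\alpha)\,d\mu=N(\alpha)\le cD(\alpha).
\]
The integral is bilinear in $\mu$ and $\alpha$. Apply the minimax theorem on the polytopes $\mathcal M$ and $\{\alpha\ge0:D(\alpha)=1\}$. It gives one $\mu\in\mathcal M$ with $\int K_\tau(\alpha)\,d\mu\le cD(\alpha)$ for all $\alpha\ge0$. For the four unit vectors $\alpha$, these are the inequalities~\eqref{eq:four}. The masses can be found by solving that linear system, and Theorem~\ref{thm:master} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mu$ be the distribution of $(\theta,\theta/2,0)$, where $\theta$ is uniform on $(0,1]$. Condition (C1) holds with equality for $W=(0,1]$. Here $a_\tau(\lambda)=\min\{1,(2\lambda/\theta-1)^+\}$, so
\[
A(\lambda)\le\lambda+\int_\lambda^{2\lambda}\Big(\frac{2\lambda}\theta-1\Big)d\theta=(2\ln2)\lambda,
\qquad
B(w)=\int_0^w\frac{d\theta}{w-\theta/2}=2\ln2 .
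\]
Thus $\mu$ is a $(2\ln2)$-certificate, and Theorem~\ref{thm:master} applies.
\end{proof}

\begin{corollary}\label{cor:worst}
The maximum of $c^*(x,y)$ over $0<x<y<1$ is $1+\delta$, where $\delta=0.2591\ldots$ is the unique root in $[0,1]$ of $\delta^4+\delta^3-22\delta^2-87\delta+24$.
\end{corollary}

The calculation is in Appendix~\ref{app:worst}.

\begin{corollary}\label{cor:frames}
Suppose that all jobs have processing time $p$ and a common node requirement, and that time is divided into frames of $p$ consecutive slots. If every window is a union of frames and $C_t$ is the same throughout each frame, then the upper bounds of Theorems~\ref{thm:three} and~\ref{thm:general} remain valid. The online schedule is non-preemptive, while the offline schedule may preempt.
\end{corollary}

\begin{proof}
Normalize the revenue of a job to $p$, and run Price-Fit with each frame treated as one slot. Its profit is at least $p$ times the value of its matching. Now take any offline schedule and discard its unfinished jobs. For a frame, let $V(i)$ be the largest value of a fractional set of its positions of total size at most $i$. The function $V$ is concave, so the profit in the frame is at most $pV(\bar\imath)$, where $\bar\imath$ is the average number of running jobs. Assign each job to the frames in proportion to the time it spends in them. This puts mass $\bar\imath$ in each frame, and so gives a fractional matching of value $\sum V(\bar\imath)$, summed over frames. Bipartite matching polytopes are integral. Hence the offline profit is at most $p$ times the optimum of the unit instance.
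\end{proof}

\section{Performance Evaluation}

This section evaluates the proved bounds; it reports no simulations. The experiments of~\cite{WZL} use nodes of $140$\,W, a service rate of \$0.022 per node-hour, and grid prices of \$0.13 and \$0.08 per kWh. These give $x=19/110$ and $y=27/55$, the first row of Table~\ref{tab:numbers}. There the ratio $1.25$ is out of reach for every algorithm. In the last row, \eqref{eq:old} is the true optimum and Price-Fit attains it.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$(x,y)$ & expression~\eqref{eq:old} & optimal ratio $c^*(x,y)$ & block values of a hardest instance\\ \hline\hline
$(19/110,\,27/55)$ & $1.2499$ & $1.2565$ & $y,x,1$\\ \hline
$(0.47,\,0.55)$ & $1.2475$ & $1.2591$ & $x,y,1$\\ \hline
$(0.5,\,0.9)$ & $1.2469$ & $1.2500$ & $x,1$\\ \hline
$(0.1,\,0.2)$ & $1.2500$ & $1.2500$ & $x,y$\\ \hline
\end{tabular}
\caption{Ratios for unit jobs, rounded to four decimals.}\label{tab:numbers}
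\end{table}

\section{Conclusions}

For deferrable unit jobs whose deadlines lie within the energy forecast, we have determined the optimal randomized competitive ratio for every choice of three energy prices. Instances with at most three blocks and a common deadline are already the hardest. For arbitrary convex costs, the optimal ratio lies between $1.2591\ldots$ and $2\ln2=1.3862\ldots$, and we do not know its value. We also leave open the case of equal-length jobs whose windows are not aligned.

\appendix

\section{The Hardest Block Sizes}\label{app:ratio}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
The linear terms of $N$ add up to $D$. Hence
\begin{align*}
\Delta:=N-D={}&(y-x)\big(\pi_3\min\{\alpha_2,\alpha_3\}+\pi_4\min\{\alpha_2,\alpha_3+\alpha_4\}\big)\\
&+(1-y)\big(\pi_1\min\{\alpha_1,\alpha_4\}+\pi_4\min\{\alpha_1+\alpha_2,\alpha_4\}\big).
\end{align*}
The hyperplanes $\alpha_2=\alpha_3$, $\alpha_2=\alpha_3+\alpha_4$, $\alpha_1=\alpha_4$ and $\alpha_1+\alpha_2=\alpha_4$ divide the nonnegative orthant into cones on which $\Delta$ is linear. The function $D$ is linear with positive coefficients. So $\Delta/D$ is maximized on an extreme ray of one of these cones.

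If $\alpha_4=0$, then $\Delta=(y-x)(\eta x/y)\min\{\alpha_2,\alpha_3\}$ and $D\ge\eta y\min\{\alpha_2,\alpha_3\}$. Thus $\Delta/D\le(x/y)(1-x/y)$, with equality at $(0,1,1,0)$.

Otherwise scale the ray so that $\alpha_4=1$. It then satisfies three independent equations from the groups
\[
\{\alpha_2=0\},\qquad\{\alpha_1=0,\ \alpha_1=1,\ \alpha_1=1-\alpha_2\},\qquad\{\alpha_3=0,\ \alpha_3=\alpha_2,\ \alpha_3=\alpha_2-1\}.
\]
Independence requires at least one equation from each of the last two groups. Either $\alpha_2=0$ is used, or two equations come from the same group. In both cases $\alpha_2\in\{0,1\}$, and then $\alpha_1,\alpha_3\in\{0,1\}$ as well.

If $\alpha_1=\alpha_2=0$, then $\Delta=0$. The vector $(1,0,1,1)$ has the same $\Delta$ as $(1,0,0,1)$ and a larger $D$. At $(1,1,1,1)$, both $\Delta$ and $D$ are the sums of their values at $(1,0,0,1)$ and $(0,1,1,0)$, so the ratio is at most the larger of those two ratios. Four vectors remain:
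\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|}\hline
$\alpha$ & $\Delta$ & $D$ & $\Delta/D$\\ \hline\hline
$(1,0,0,1)$ & $y(1-y)$ & $1$ & $y(1-y)$\\
$(0,1,0,1)$ & $\eta x(1-x)$ & $\eta$ & $x(1-x)$\\
$(0,1,1,1)$ & $\eta x(2-y-x/y)$ & $\eta(1+y-x)$ & $x(2-y-x/y)/(1+y-x)$\\
$(1,1,0,1)$ & $y(1-y)+\eta x(y-x)$ & $1+\eta x$ & $(1-y)(y-x^2)/(1-xy)$\\ \hline
\end{tabular}
\end{center}
Together with $(0,1,1,0)$, they give the five terms of~\eqref{eq:cstar}.
\end{proof}

\section{The Hardest Prices}\label{app:worst}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The quartic is decreasing on $[0,1]$ and changes sign between $0.2591$ and $0.2592$. Let $\delta$ be its root there, and consider the cubic
\[
g(Y)=Y(2+\delta-Y)^2-4\delta(1+Y)=Y^3-2(2+\delta)Y^2+(4+\delta^2)Y-4\delta .
\]
Its discriminant is $16\delta(\delta^4+\delta^3-22\delta^2-87\delta+24)=0$, so $g(Y)=(Y-Y_0)^2(Y-Y_1)$ with real $Y_0,Y_1$. Since $g(2)=2\delta^2-12\delta<0$, we have $Y_1>2$, and $g\le0$ on $[0,2]$. The signs of the coefficients show that $Y_0>0$. From $2Y_0+Y_1=4+2\delta$ we get $Y_1<4+2\delta$, and then $Y_0^2Y_1=4\delta$ gives $\delta<Y_0<1$.

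The first three terms of the maximum in~\eqref{eq:cstar} are at most $1/4<\delta$. For the fourth term, put $r=x/y$. Then
\[
\delta(1+y-x)-x(2-y-r)=y\Big(r-\frac{2+\delta-y}2\Big)^2-\frac{g(y)}4\ \ge\ 0 .
\]
Equality holds at $y=Y_0$ and $r=(2+\delta-Y_0)/2$, and both numbers lie in $(0,1)$. So the fourth term has maximum exactly $\delta$.

For the fifth term, put $v=1-y$. If $v<\delta/2$, then $y-x^2\le2(1-x)\le2(1-xy)$ shows that the term is at most $2v<\delta$. If $v\ge\delta/2$, then $\delta/v\le2$, and
\[
\delta(1-xy)-v(y-x^2)=v\Big(x-\frac{\delta y}{2v}\Big)^2-\frac{v^2}{4\delta}\,g\Big(\frac\delta v\Big)\ \ge\ 0 .\qedhere
\]
\end{proof}

\section{Running Time for Three Prices}\label{app:time}

For rational $x$ and $y$, the numbers $z_t$ can be computed in time polynomial in the number of jobs, the number of positions, and the encoding length of $x$ and $y$. We use the following theorem~\cite{GLS}: over a rational polytope whose defining inequalities have polynomial encoding length, a polynomial-time separation oracle yields an optimal vertex for any linear objective in polynomial time.

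A basic solution of~\eqref{eq:four} gives rational masses. The function $F'$ is then concave and piecewise affine, with pieces of polynomial encoding length. Given $\nu\in\Lambda'$, take the largest minimizing cut for each type, and an active affine piece of each of its terms. By the proof of Lemma~\ref{lem:concave}, the $\mu$-weighted sum of these pieces touches $F'$ from above near $\nu$. By concavity it dominates $F'$ on all of $\Lambda'$. This is a separation oracle for $\{(\nu,\xi):\nu\in\Lambda',\ F'(0)-1\le\xi\le F'(\nu)\}$, a polytope that does not depend on $f$.

We can therefore evaluate $\min_\nu L(u,\nu)$ and find a minimizing vertex of this polytope. That in turn is a separation oracle for the linear program $\max_{u\in P}\min_\nu L(u,\nu)$, whose objective variable we bound from below to obtain a polytope. By the last paragraph of the proof of Lemma~\ref{lem:serve}, an optimal vertex $u$ gives a maximizer $z_t=\sum_su_s$.

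The queue $f$ enters this program only through its right-hand sides, and does so affinely. Each position thus multiplies the common denominator of $f$ by an integer whose length is bounded by a polynomial independent of $f$. So all numbers keep polynomial length. We make no claim about the running time for the continuous certificate of Theorem~\ref{thm:general}.

\end{document}
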